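# How Far Convexity Can Improve Composition for Exponential Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Durfee and Rogers determined the optimal composition of $\varepsilon$-bounded-range mechanisms and showed that exponential mechanisms for counting queries attain it. We ask how far their bounds can be improved when the outcome space is convex and the score is concave. Our main lower bound is that, on a given pair of neighbors, five runs of the exponential mechanism with a linear score on $[0,1]$ simulate any bounded-range mechanism with the same $\varepsilon$. Four runs do not suffice when $\varepsilon$ is small. We then construct the exact worst cases, adaptive and nonadaptive, for two standard classes of concave scores. For Lipschitz scores calibrated to the diameter of the domain, the number of queries allowed by a fixed budget grows by a factor that tends to $3$ as $\varepsilon\to0$. For sums of convex losses with values in $[0,1]$, the factor tends to an explicit constant near $1.93$. Mechanisms in the Lipschitz class are $\varepsilon^2/24$-zCDP and $\sqrt{\pi/32}\,\varepsilon$-GDP, and both constants are sharp.

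## 1 Introduction

A composition theorem for differential privacy (DP) determines how many queries fit into a privacy budget. An optimal composition theorem is optimal only for a class of mechanisms, and a smaller class may allow more queries. Kairouz, Oh and Viswanath [15] and Murtagh and Vadhan [22] settled the class of all DP mechanisms. Durfee and Rogers [9] observed that the exponential mechanism [20] has the stronger property of *bounded range* (BR). Dong, Durfee and Rogers [7] then found the optimal composition of BR mechanisms, which allows about four times as many queries when $\varepsilon$ is small. They also showed that it depends on whether the analyst is adaptive.

The BR class has since been analyzed sharply in other accounting frameworks. Cesar and Rogers [5] proved that $\varepsilon$-BR implies $\varepsilon^2/8$-zero-concentrated DP (zCDP), and Harrison and Manurangsi [14] found the exact zCDP and Rényi parameters. Ganev et al. [11] give the tight trade-off curve. Chen, Pandey and Awan [6] give the tight Gaussian DP (GDP) parameter, which is asymptotic to $\sqrt{\pi/8}\,\varepsilon$ as $\varepsilon\to0$.

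In all of these results the worst case has a privacy loss with only two values. Counting queries behave in this way [7, Section 4.2]. The exponential mechanism is also widely used for convex optimization [2], where it samples from a log-concave density and the privacy loss varies continuously with the outcome. This leads to our question: **how far can the optimal composition bounds be improved for exponential mechanisms that solve convex problems?**

The closest earlier work is by Gopi, Lee and Liu [12] and Gopi et al. [13]. They prove GDP for exponential mechanisms with a *strongly* convex regularizer, and [13] brought the localization method into privacy. Their bounds can be much better than ours under heavy regularization, but they become vacuous as the strong convexity tends to zero. Awan and Dong [1] study which privacy curves log-concave additive noise can attain.

Convex geometry suggests that some gain is possible without regularization. The Payne–Weinberger inequality [23] bounds the variance of Lipschitz functions on convex sets, and truncated exponential densities are the model spaces for isoperimetry under a diameter bound [21]. Optimal composition needs a comparison of a different form, since the continuation value of an adaptive adversary can be a complicated convex function of the likelihood ratio. We prove a comparison for every convex function.

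### 1.1 Our contributions

Formal statements appear in Section 3.

1. We prove a barrier that holds for every $\varepsilon$ and every budget. Any class containing the linear score on $[0,1]$ loses at least as much privacy in $5k$ rounds as the whole BR class does in $k$ rounds. The number $5$ cannot be replaced by $4$.
2. We construct one-dimensional worst cases for concave Lipschitz scores and for bounded convex losses. They give the exact optimal composition of both classes over all dimensions.
3. We show that for a fixed budget and $\varepsilon\to0$, these classes allow respectively $3$ and about $1.93$ times as many queries as the BR class, and no more.
4. For the Lipschitz class we divide the zCDP constant of [5] by three and the GDP constant of [6] by two, and we show that both new constants are sharp. We also show that, with two or more rounds, adaptivity has a positive cost at every nontrivial budget.

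## 2 Preliminaries

Datasets are neighbors if they differ by adding or removing one record. A *pair* of a mechanism $M$ is $(P,Q)=(M(x),M(x'))$ for neighbors $x,x'$ in either order. Its *likelihood ratio* is $W=dQ/dP$, viewed as a random variable under $P$, so that $\mathbb EW=1$.

A mechanism is $\varepsilon$-BR if, for each pair, $\ln W$ lies in an interval of length $\varepsilon$. In particular $e^{-\varepsilon}\le W\le e^\varepsilon$. Write $\operatorname{logit}p=\ln\frac p{1-p}$.

**Fact 1** ([7, Lemma 4.1]). *Every pair of an $\varepsilon$-BR mechanism is the image, under one randomized map, of a pair $(\mathrm{Bern}(p),\mathrm{Bern}(q))$ with $\operatorname{logit}q=\operatorname{logit}p+\varepsilon$. These Bernoulli pairs are themselves $\varepsilon$-BR.*

For a class $\mathcal C$ of mechanisms and $\alpha>1$, let $R_{\mathcal C}(\alpha)$ be the supremum of $\frac1{\alpha-1}\ln\mathbb EW^\alpha$ over its pairs. The class is $\rho$-zCDP if $R_{\mathcal C}(\alpha)\le\rho\alpha$ for all $\alpha>1$ [4]. It is $m$-GDP [8] if all its pairs satisfy, for all $s\in\mathbb R$,
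$$\mathbb E(W-e^s)_+\le\Delta(m,s):=\mathbb E\big(e^{mG-m^2/2}-e^s\big)_+=\sup_z\{\Phi(z+m)-e^s\Phi(z)\}.$$
Here $G$ is standard normal with distribution function $\Phi$.

**Fact 2** ([3, 24]). *A probability measure $\mu$ on $\mathbb R^d$ has a log-concave density on the affine hull of its support if and only if $\mu(\theta A+(1-\theta)B)\ge\mu(A)^\theta\mu(B)^{1-\theta}$ for all compact $A,B$ and $\theta\in(0,1)$. Such measures, which include point masses, are closed under weak limits, convolution, and conditioning on convex sets.*

### 2.1 Two classes of exponential mechanisms

Fix $\varepsilon>0$. Let $K\subseteq\mathbb R^d$ be convex with nonempty interior. The exponential mechanism with score $u$ samples from the density proportional to $e^{\varepsilon u(x,y)}$ on $K$, which we assume is integrable.

**Definition 2.1.**

- The mechanism belongs to $\mathrm{Lip}$ if $K$ is compact, each $u(x,\cdot)$ is concave, and there is a norm in which $K$ has diameter at most $1$ and $u(x',\cdot)-u(x,\cdot)$ is $1$-Lipschitz for all neighbors.
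- It belongs to $\mathrm{Cvx}$ if $u(x,y)=u_0(y)-\sum_{z\in x}\ell(z,y)$, where $u_0$ is concave and each $\ell(z,\cdot):K\to[0,1]$ is convex.

In both classes $u(x',\cdot)-u(x,\cdot)$ has range at most $1$. Hence both lie in the class $\mathrm{BR}$ of all $\varepsilon$-BR mechanisms.

The class $\mathrm{Lip}$ describes the usual calibration for convex risk minimization, in which the loss is divided by its Lipschitz constant times the diameter [2]. It also contains every concave score on a convex body whose neighboring differences are affine with range at most $1$. For those, take the norm with unit ball $K-K$.

**Definition 2.2 (Linear mechanism).** Records are numbers in $[-1,1]$, the outcome space is $[0,1]$, and $u(x,y)=y\sum_{z\in x}z$.

This mechanism is in $\mathrm{Lip}$. It is also in $\mathrm{Cvx}$, with $\ell(z,y)=z_+-zy$. Define
$$\psi(r)=\ln\int_0^1e^{ry}\,dy,\qquad \nu_r(y)=e^{ry-\psi(r)},\qquad \tau(r)=\psi(r+\varepsilon)-\psi(r).$$
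Adding the record $1$ to a dataset with sum $r/\varepsilon$ gives the *linear pair* $(\nu_r,\nu_{r+\varepsilon})$, for any $r\in\mathbb R$. Its likelihood ratio is $W_r=e^{\varepsilon Y-\tau(r)}$ with $Y\sim\nu_r$. As $r$ runs over $\mathbb R$, $\tau(r)$ increases continuously from $0$ to $\varepsilon$.

**Definition 2.3 (Hinge mechanism).** For $r>0$, take $K=[0,\infty)$, $u_0(y)=-ry/\varepsilon$ and $\ell(z,y)=(1-y)_+$.

This mechanism is in $\mathrm{Cvx}$. The *hinge pairs* are its outputs on the empty dataset and on a one-record dataset, in either order. In the first order the likelihood ratio is proportional to $e^{\varepsilon H_r}$, where $H_r=\min\{1,Y\}$ and $Y$ is exponential with rate $r$.

### 2.2 Optimal composition

We use the composition game of [7]. In each of $k$ rounds the adversary selects a pair $(P,Q)$ from a class $\mathcal C\subseteq\mathrm{BR}$. It receives a sample from $P$ if a hidden bit is $0$, and from $Q$ otherwise. An adaptive adversary may use earlier samples and its own coins. A nonadaptive adversary fixes all pairs in advance.

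Let $\delta^{\rm ad}_{\mathcal C}(k,\varepsilon_g)$ and $\delta^{\rm na}_{\mathcal C}(k,\varepsilon_g)$ be the least $\delta_g$ for which the view is always $(\varepsilon_g,\delta_g)$-DP in the hidden bit. Each is the supremum of $\mathbb E(W_1\cdots W_k-e^{\varepsilon_g})_+$ over the relevant adversaries, where $W_i$ is the likelihood ratio of round $i$. Both are nondecreasing in $k$. For $*\in\{\rm ad,na\}$ and a budget $\varepsilon_g\ge0$, $\delta_g\in(0,1)$, the number of allowed queries is
$$N^*_{\mathcal C}=\max\{k:\delta^*_{\mathcal C}(k,\varepsilon_g)\le\delta_g\}.$$

Call a family of pairs from $\mathcal C$ *extremal* if, for every convex $\varphi:(0,\infty)\to\mathbb R$, the supremum of $\mathbb E\varphi(W)$ over the family equals its supremum over $\mathcal C$.

**Lemma 2.1.** *Let $V_0(z)=(z-e^{\varepsilon_g})_+$ and $V_j(z)=\sup\mathbb EV_{j-1}(zW)$, with the supremum over pairs from $\mathcal C$. Then $\delta^{\rm ad}_{\mathcal C}(k,\varepsilon_g)=V_k(1)$. Restricting the adversary to an extremal family changes neither $\delta^{\rm ad}_{\mathcal C}$ nor $\delta^{\rm na}_{\mathcal C}$.*

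*Proof.* By induction, each $V_j$ and each map $z\mapsto\mathbb EV_j(zW)$ is convex and $1$-Lipschitz. Conditioning on the past, one round at a time, shows that no adversary exceeds $V_k(1)$. The Lipschitz bound allows nearly optimal choices that are piecewise constant in the current product $z$, so $V_k(1)$ can be approached.

Since each $V_j$ is convex, an extremal family gives the same recursion. In the nonadaptive game the objective has the form $\mathbb E\varphi(W_i)$, with $\varphi$ convex, when the other rounds are fixed. We can therefore replace the pairs one at a time with arbitrarily small loss. ∎

## 3 Overview of results and techniques

### 3.1 A barrier for every budget

**Theorem 1.**

(a) *Let $\varepsilon>0$ and let $(P,Q)$ be a pair of an $\varepsilon$-BR mechanism. There are $r\in\mathbb R$ and a randomized map that takes $\nu_r^{\otimes5}$ to $P$ and $\nu_{r+\varepsilon}^{\otimes5}$ to $Q$. Hence, if $\mathcal C\subseteq\mathrm{BR}$ contains the linear mechanism, then for all $k$, all budgets and $*\in\{\rm ad,na\}$,*
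$$\delta^*_{\mathcal C}(5k,\varepsilon_g)\ge\delta^*_{\rm BR}(k,\varepsilon_g),\qquad N^*_{\mathcal C}\le5N^*_{\rm BR}+4.$$

(b) *For all sufficiently small $\varepsilon$, $\delta^{\rm ad}_{\rm Lip}(4,0)<\delta^{\rm na}_{\rm BR}(1,0)$.*

The simulation tests whether the five samples have average above $1/2$. We show that the log-odds of this event grow at rate at least $1199/1152$ in $r$, for every $r$.

### 3.2 Reduction to the linear and hinge mechanisms

The two examples play the role that generalized randomized response plays in [7].

**Theorem 2.** *For every $\varepsilon>0$, the linear pairs are extremal for $\mathrm{Lip}$ and the hinge pairs are extremal for $\mathrm{Cvx}$. They therefore determine the adaptive and nonadaptive optimal composition of these classes. In particular, with $\delta^{\rm ad}_{\rm Lip}(0,s)=(1-e^s)_+$,*
$$\delta^{\rm ad}_{\rm Lip}(k,\varepsilon_g)=\sup_{r\in\mathbb R}\int_0^1\delta^{\rm ad}_{\rm Lip}\big(k-1,\ \varepsilon_g-\varepsilon y+\tau(r)\big)\,\nu_{r+\varepsilon}(y)\,dy.$$

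For $\mathrm{Lip}$, localization reduces the problem to a segment, but the score difference may still oscillate there. We cut an optimal difference into linear pieces and show that renormalizing each piece separately can only help the adversary.

### 3.3 The exact gain from convexity

Set
$$v_{\rm BR}=\frac14,\qquad v_{\rm Lip}=\frac1{12},\qquad v_{\rm Cvx}=\max_{r>0}\frac{1-2re^{-r}-e^{-2r}}{r^2}.$$
Numerically, $v_{\rm Cvx}\approx0.1297$, attained near $r=1.13$.

**Theorem 3.** *Let $\mathcal C\in\{\mathrm{BR},\mathrm{Lip},\mathrm{Cvx}\}$ and $*\in\{\rm ad,na\}$, and fix $\varepsilon_g$. If $\varepsilon\to0$ and $k\varepsilon^2\to t\in(0,\infty)$, then $\delta^*_{\mathcal C}(k,\varepsilon_g)\to\Delta(\sqrt{tv_{\mathcal C}},\varepsilon_g)$. Consequently, for every fixed budget,*
$$\lim_{\varepsilon\to0}\frac{N^*_{\rm Lip}}{N^*_{\rm BR}}=3,\qquad \lim_{\varepsilon\to0}\frac{N^*_{\rm Cvx}}{N^*_{\rm BR}}=\frac1{4v_{\rm Cvx}}\approx1.93.$$

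### 3.4 Efficiently computable bounds and their limits

**Theorem 4.** *Let $\varepsilon>0$.*

(a) *For every $\alpha>1$, $\ \frac13R_{\rm BR}(\alpha)\le R_{\rm Lip}(\alpha)\le\alpha\varepsilon^2/24$.*

(b) *The class $\mathrm{Lip}$ is $\sqrt{\pi/32}\,\varepsilon$-GDP.*

*The constants $1/3$, $1/24$ and $\sqrt{\pi/32}$ are all sharp as $\varepsilon\to0$.*

By zCDP composition and conversion [4], $k$ adaptively chosen mechanisms from $\mathrm{Lip}$ are $(\varepsilon_g,\delta_g)$-DP with
$$\varepsilon_g=\frac{k\varepsilon^2}{24}+\varepsilon\sqrt{\frac{k\ln(1/\delta_g)}6}.$$
The moment bound of [7, Theorem 5] uses the function $\lambda R_{\rm BR}(1+\lambda)$. The proof of the lower bound in (a) uses only linear pairs. So no class containing the linear mechanism can reduce that function by more than a factor of three, at any $\lambda$ or $\varepsilon$.

### 3.5 The cost of adaptivity

For the BR class, adaptivity has no cost once $\varepsilon_g\ge(k-1)\varepsilon$ [7, Theorem 4]. For $\mathrm{Lip}$ the cost persists up to basic composition.

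**Theorem 5.** *For $\varepsilon>0$ and $k\ge2$, we have $\delta^{\rm ad}_{\rm Lip}(k,\varepsilon_g)>\delta^{\rm na}_{\rm Lip}(k,\varepsilon_g)$ if and only if $|\varepsilon_g|<k\varepsilon$.*

### 3.6 Discussion of the assumptions

Concavity of the score alone gives no gain in the limit of Theorem 3. The Laplace mechanism for the size $|x|$ of the dataset has the concave score $-\frac12\big|y-|x|\big|$. Its neighboring difference has range $1$ and variance $\frac14-O(\varepsilon)$, so the proof in Section 7.1 gives it the BR limit. The Lipschitz condition alone gives no gain either, since a nonconcave score can concentrate the output near the two ends of an interval.

We compare classes at the same $\varepsilon$. If the range of a particular loss is much smaller than its Lipschitz constant times the diameter, then BR accounting with the true range may be preferable.

## 4 Worst-case mechanisms

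This section proves Theorem 2. All likelihood ratios lie in $[e^{-\varepsilon},e^\varepsilon]$. By mollification, it suffices to treat continuously differentiable convex $\varphi$. Fix one, and define
$$F(\mu,g)=\int\varphi\Big(\frac{e^{\varepsilon g}}{\int e^{\varepsilon g}d\mu}\Big)d\mu,\qquad F^\star=\sup_r\mathbb E\varphi(W_r).$$
Jensen's inequality gives $F^\star\ge\varphi(1)$, which handles point masses $\mu$ in the lemmas below.

### 4.1 Lipschitz scores

We begin with a crossing argument of the kind developed in [16].

**Lemma 4.1.** *If $\mu$ is log-concave on an interval of length at most $1$ and $g(y)=\pm y+c$, then $F(\mu,g)\le F^\star$.*

*Proof.* After reflecting and translating, $\mu$ has a density $f$ on $[0,1]$ and $g(y)=y$. Since $\int e^{\varepsilon y}d\mu\in(1,e^\varepsilon)$, this integral equals $e^{\tau(r)}$ for some $r$. Then $w(y)=e^{\varepsilon y-\tau(r)}$ has mean $1$ under both $\mu$ and $\nu_r$.

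The function $\ln f-\ln\nu_r$ is concave, so $\{f>\nu_r\}$ is an interval. Unless $\mu=\nu_r$, it has endpoints $a<b$. Let $A$ be the affine function that agrees with $\varphi$ at $w(a)$ and $w(b)$. Convexity gives
$$\big(\varphi(w(y))-A(w(y))\big)\big(f(y)-\nu_r(y)\big)\le0\qquad\text{on }[0,1].$$
On integrating, the terms involving $A$ cancel. This leaves $F(\mu,g)\le\mathbb E\varphi(W_r)$. ∎

The decomposition in the next proof is the one-dimensional form of the splitting into transport rays used by Klartag [17].

**Lemma 4.2.** *If $\mu$ is log-concave on an interval of length at most $1$ and $g$ is $1$-Lipschitz, then $F(\mu,g)\le F^\star$.*

*Proof.* Let $[a_0,a_1]$ be the support of $\mu$. Adding a constant to $g$ does not change $F$. By the Arzelà–Ascoli theorem, we may therefore assume that $g$ maximizes $F(\mu,\cdot)$ among $1$-Lipschitz functions. Put
$$w=\frac{e^{\varepsilon g}}{\int e^{\varepsilon g}d\mu},\qquad b=\int w\varphi'(w)\,d\mu,\qquad f=w\,(\varphi'(w)-b),\qquad \Gamma(y)=\int_y^{a_1}f\,d\mu.$$
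Then $\int f\,d\mu=0$, so $\Gamma$ vanishes at both endpoints. The derivative of $F(\mu,\cdot)$ at $g$ in a Lipschitz direction $h$ is
$$\varepsilon\int fh\,d\mu=\varepsilon\int h'(y)\Gamma(y)\,dy.$$
The $1$-Lipschitz functions form a convex set. Taking $h=\tilde g-g$ with $\tilde g'=\operatorname{sign}\Gamma$, optimality gives $\int|\Gamma|\le\int g'\Gamma$. Hence $g'=\operatorname{sign}\Gamma$ almost everywhere on $\{\Gamma\ne0\}$.

Let $J_1,J_2,\dots$ be the component intervals of this open set, and let $J_0=\{\Gamma=0\}$. For $i\ge1$, the function $g$ has constant slope $1$ or $-1$ on $J_i$, and $\int_{J_i}f\,d\mu=0$. On $J_0$ we have $\Gamma'=0$ almost everywhere, so $f=0$ there $\mu$-almost everywhere.

Define $\tilde w=1$ on $J_0$. For $i\ge1$, define $\tilde w=c_iw$ on $J_i$, where $c_i=\mu(J_i)/\int_{J_i}w\,d\mu$. Convexity gives
$$\varphi(\tilde w)\ge\varphi(w)+\varphi'(w)(\tilde w-w)=\varphi(w)+b(\tilde w-w)+f\cdot(\tilde w/w-1).$$
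The middle term integrates to zero because $w$ and $\tilde w$ both have mean $1$. The last term is bounded and integrates to zero on every $J_i$, including $J_0$. Therefore
$$F(\mu,g)\le\mu(J_0)\varphi(1)+\sum_{i\ge1}\mu(J_i)\,F\big(\mu(\cdot\mid J_i),g\big)\le F^\star,$$
where the last step is Lemma 4.1. ∎

We now remove the restriction on dimension with the bisection argument of [10, 18], which is also used in [13].

**Lemma 4.3.** *Every pair $(P,Q)$ from $\mathrm{Lip}$ satisfies $\mathbb E\varphi(W)\le F^\star$.*

*Proof.* Let $g$ be the score difference. The function $w=dQ/dP$ is continuous on $K$ and proportional to $e^{\varepsilon g}$. Let $\mathcal S$ be the set of log-concave probability measures $\mu$ on $K$ with $\int w\,d\mu=1$. It contains $P$, and it is weakly compact by Fact 2. Among the maximizers of $\int\varphi(w)\,d\mu$ over $\mathcal S$, choose $\mu$ whose covariance matrix has the least trace.

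Suppose the affine hull of its support has dimension at least two. Consider half-spaces $H$ of that hull whose boundary passes through the barycenter of $\mu$. Each has mass strictly between $0$ and $1$. The integral $\int_H(w-1)\,d\mu$ is continuous in the unit normal and changes sign when the normal is reversed. So it vanishes for some $H$.

The conditionings of $\mu$ on $H$ and on its complement then belong to $\mathcal S$. Both are maximizers, because $\mu$ is a mixture of them. Their barycenters differ, so by the law of total variance one of them has smaller covariance trace than $\mu$. This is a contradiction.

Thus $\mu$ is supported on a segment. Parametrize it by length in the given norm. Its length is at most $1$, and $g$ is $1$-Lipschitz on it. Since $\int w\,d\mu=1$, Lemma 4.2 gives
$$\mathbb E\varphi(W)\le\int\varphi(w)\,d\mu=F(\mu,g)\le F^\star.\qquad∎$$

### 4.2 Bounded convex losses

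**Lemma 4.4.** *The hinge pairs are extremal for $\mathrm{Cvx}$.*

*Proof.* First let $Q$ arise from $P$ by adding a record $z$. The function $g=1-\ell(z,\cdot)$ is concave with values in $[0,1]$. We have $W=w(g)$, where $w(s)=e^{\varepsilon s}/\mathbb E_Pe^{\varepsilon g}$.

If $g$ is almost surely constant, then Jensen's inequality suffices. Otherwise $\mathbb E_Pe^{\varepsilon g}\in(1,e^\varepsilon)$, and by continuity we can choose $r>0$ with $\mathbb Ew(H_r)=1$.

Let $K_s=\{g\ge s\}$ and $S(s)=P(K_s)$. Since $g$ is concave and nonnegative, $\theta K_s+(1-\theta)K\subseteq K_{\theta s}$. Fact 2 and inner regularity give $S(\theta s)\ge S(s)^\theta$. Thus $S(s)^{1/s}$ is nonincreasing on $(0,1]$. It follows that $S(s)-e^{-rs}$ is nonnegative before some $s_0\in[0,1]$ and nonpositive after it.

We have $\Pr[H_r\ge s]=e^{-rs}$ on $[0,1]$. The equality $\mathbb Ew(g)=\mathbb Ew(H_r)$ therefore says that $\int_0^1w'(s)(S(s)-e^{-rs})\,ds=0$. Hence
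$$\mathbb E\varphi(w(g))-\mathbb E\varphi(w(H_r))=\int_0^1\big(\varphi'(w(s))-\varphi'(w(s_0))\big)\,w'(s)\,\big(S(s)-e^{-rs}\big)\,ds\le0.$$

For the opposite order, note that $\mathbb E_Q\varphi(dP/dQ)=\mathbb E_P[W\varphi(1/W)]$. The function $w\mapsto w\varphi(1/w)$ is convex, so the same comparison applies. ∎

*Proof of Theorem 2.* Combine Lemmas 4.3, 4.4 and 2.1. The displayed recursion follows from $V_j(z)=z\,\delta^{\rm ad}_{\rm Lip}(j,\varepsilon_g-\ln z)$ and $e^{\varepsilon y-\tau(r)}\nu_r(y)=\nu_{r+\varepsilon}(y)$. ∎

## 5 Sharp Rényi and Gaussian bounds

Let $\beta(r)=\ln(1+e^r)$. Then $\beta''(r)$ is the variance of a bit with log-odds $r$.

**Lemma 5.1.** *For every $r$, $\ \frac13\beta''(r)\le\psi''(r)\le\frac1{12}$, with equality throughout at $r=0$.*

*Proof.* Under $\nu_0$ the binary digits of $Y$ are independent fair bits, and $e^{rY}$ factors over the digits. So under $\nu_r$ they remain independent, and the $j$th has log-odds $r2^{-j}$, a classical observation [19]. Hence
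$$\psi''(r)=\operatorname{Var}Y=\sum_{j\ge1}4^{-j}\beta''(r2^{-j}).$$
The function $\beta''$ is even and decreasing in $|r|$, with $\beta''(0)=1/4$. Finally, $\sum_{j\ge1}4^{-j}=1/3$. ∎

This explains the factor three. A linear pair is exactly a nonadaptive composition of generalized randomized responses with parameters $\varepsilon/2,\varepsilon/4,\dots$, whose squares sum to $\varepsilon^2/3$.

*Proof of Theorem 4(a).* Let $\kappa(s)=(\alpha\varepsilon-s)-\alpha(\varepsilon-s)_+$ on $[0,\alpha\varepsilon]$. This function is nonnegative, with integral $\alpha(\alpha-1)\varepsilon^2/2$. Taylor's formula gives
$$\ln\mathbb EW_r^\alpha=\psi(r+\alpha\varepsilon)-\alpha\psi(r+\varepsilon)+(\alpha-1)\psi(r)=\int_0^{\alpha\varepsilon}\psi''(r+s)\kappa(s)\,ds.$$
The same identity holds with $\beta$ in place of $\psi$ for the Bernoulli pair with log-odds $r$ and $r+\varepsilon$. By Theorem 2 and Fact 1, the two suprema over $r$ are $(\alpha-1)R_{\rm Lip}(\alpha)$ and $(\alpha-1)R_{\rm BR}(\alpha)$. Lemma 5.1 now gives both inequalities.

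Taking $r=0$ shows that, for fixed $\alpha$ and $\varepsilon\to0$, we have $R_{\rm Lip}(\alpha)\sim\alpha\varepsilon^2/24$ and $R_{\rm BR}(\alpha)\sim\alpha\varepsilon^2/8$. So both constants are sharp. ∎

Put $\sigma=\sqrt{\pi/32}$. The following inequality is proved in Appendix A.

**Lemma 5.2.** *Let $Y\sim\nu_r$, $c\in(0,1)$ and $p=\Pr[Y>c]$. Then*
$$\frac{\partial p}{\partial r}=\operatorname{Cov}(Y,\mathbf 1_{Y>c})\le\sigma\,\Phi'(\Phi^{-1}(p)).$$

*Proof of Theorem 4(b).* By Lemma 5.2, $\Phi^{-1}(p)$ increases by at most $\sigma\varepsilon$ when $r$ increases by $\varepsilon$. Since $W_r$ is increasing in $Y$,
$$\mathbb E(W_r-e^s)_+=\sup_{c\in(0,1)}\{\nu_{r+\varepsilon}(Y>c)-e^s\nu_r(Y>c)\}\le\Delta(\sigma\varepsilon,s).$$
Theorem 2 extends this bound to all of $\mathrm{Lip}$.

For sharpness, the pair $(\nu_{-\varepsilon/2},\nu_{\varepsilon/2})$ has total variation distance $\tanh(\varepsilon/8)\sim\varepsilon/8$. Also $\Delta(m,0)\sim m/\sqrt{2\pi}$ as $m\to0$. So the constant must be at least $\sqrt{2\pi}/8=\sigma$. ∎

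## 6 Simulating bounded range with linear scores

### 6.1 Five runs suffice

**Lemma 6.1.** *Let $S=Y_1+\dots+Y_5-5/2$ with $Y_i\sim\nu_r$ independent, and let $\theta(r)=\operatorname{logit}\Pr[S>0]$. Then $\theta'(r)\ge1199/1152$ for all $r$.*

*Proof.* Let $f$ be the density of $S$ when $r=0$. It is continuously differentiable on $\mathbb R$, even and log-concave. In particular it is nonincreasing on $[0,5/2]$. Let $T,T'$ be independent with density $2f$ on that interval.

For general $r$ the density of $S$ is proportional to $e^{rs}f(s)$, so $\theta(r)=\ln\mathbb Ee^{rT}-\ln\mathbb Ee^{-rT}$. Put $D=|T-T'|$. Differentiating and symmetrizing in $T,T'$ gives
$$\theta'(r)=\frac{\mathbb E[(T+T')\cosh(rD)]}{\mathbb E\cosh(rD)}.\tag{1}$$

We claim that $m(a)=\mathbb E[T+T'\mid D=a]$ is nondecreasing on $(0,5/2)$. Given $D=a$, the variable $X=\min\{T,T'\}$ has the nonincreasing density $\rho(x)\propto f(x)f(x+a)$ on $[0,5/2-a]$, and $m(a)=a+2\mathbb EX$. Let $\xi=f'/f$. Differentiating under the integral gives
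$$m'(a)=1+2\operatorname{Cov}(X,\xi(X+a)).$$
The density $\rho$ vanishes at its right endpoint, so integration by parts gives
$$\operatorname{Cov}\big(X,\ \xi(X)+\xi(X+a)\big)=\int(x-\mathbb EX)\rho'(x)\,dx=\rho(0)\,\mathbb EX-1\ge-\tfrac12.$$
The last step holds because a density on $[0,\infty)$ bounded by $\rho(0)$ has mean at least $1/(2\rho(0))$. Log-concavity makes $\xi$ nonincreasing, so $\operatorname{Cov}(X,\xi(X))\le0$. Hence $\operatorname{Cov}(X,\xi(X+a))\ge-1/2$, which proves the claim.

Both $m(D)$ and $\cosh(rD)$ are nondecreasing in $D$, so their covariance is nonnegative. By (1), $\theta'(r)\ge\mathbb Em(D)=2\mathbb ET$. The formula for the density of a sum of uniform variables gives
$$\mathbb ET=\frac2{6!}\Big[\big(\tfrac52\big)^6-5\big(\tfrac32\big)^6+10\big(\tfrac12\big)^6\Big]=\frac{1199}{2304}.\qquad∎$$

*Proof of Theorem 1(a).* By Fact 1, it suffices to simulate $(\mathrm{Bern}(p),\mathrm{Bern}(q))$ with $\operatorname{logit}q=\operatorname{logit}p+\varepsilon$. By Lemma 6.1, $\theta$ maps $\mathbb R$ onto $\mathbb R$. Choose $r$ with $\theta(r)=\operatorname{logit}p$.

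The bit $\mathbf 1_{S>0}$ has mean $p$ under $\nu_r^{\otimes5}$. Since $\theta'>1$, it has mean $q'\ge q$ under $\nu_{r+\varepsilon}^{\otimes5}$. Keep this bit with probability $(q-p)/(q'-p)$, and otherwise replace it by a fresh $\mathrm{Bern}(p)$ sample. The two means become exactly $p$ and $q$.

An adversary for $\mathcal C$ can now imitate any BR adversary, using five rounds for each original round. It is nonadaptive if the original is. The original view is a post-processing of the new view, which proves the first inequality. Applying it with $k=N^*_{\rm BR}+1$ proves the second. ∎

### 6.2 Four runs do not suffice

*Proof of Theorem 1(b).* Let $Z\sim N(0,\sigma^2)$, and let $X=Y-\mathbb EY$ with $Y\sim\nu_r$. For $a\in\mathbb R$, put $p=\Pr[X>a]$. If $0<p<1$, Lemma 5.2 gives
$$\mathbb E(X-a)_+\le\sigma\Phi'(\Phi^{-1}(p))-ap=\mathbb E\big[(Z-a)\mathbf 1_{Z>-\sigma\Phi^{-1}(p)}\big]\le\mathbb E(Z-a)_+.\tag{2}$$
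If $p\in\{0,1\}$, the comparison between the two ends follows from Jensen's inequality. Both variables have mean zero. So for every convex Lipschitz $h$, with $h''$ read as a measure,
$$\mathbb Eh(Z)-\mathbb Eh(X)=\int\big(\mathbb E(Z-a)_+-\mathbb E(X-a)_+\big)\,h''(da)\ge0.\tag{3}$$

By Theorem 2, we may assume that the adversary uses linear pairs. Let $X_i$ be the $i$th outcome minus its conditional mean, when the hidden bit is $0$. Uniformly over adversaries and outcomes, the likelihood ratio of the view is $1+\varepsilon(X_1+\dots+X_4)+O(\varepsilon^2)$. The adversary's value at $\varepsilon_g=0$ is therefore
$$\tfrac\varepsilon2\,\mathbb E|X_1+\dots+X_4|+O(\varepsilon^2).$$

Apply (3) conditionally to replace $X_4$, then $X_3$, then $X_2$ by independent copies of $Z$. This gives $\mathbb E|X_1+\dots+X_4|\le\mathbb Eh(X_1)$, where $h(x)=\mathbb E|x+\sqrt3Z|$. We have $\mathbb Eh(Z)=\mathbb E|2Z|=1/2$, and $h''>0$ everywhere. Since $X_1\le1$, (2) and (3) give
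$$\mathbb Eh(X_1)\le\tfrac12-c_0,\qquad c_0=\int_1^\infty\mathbb E(Z-a)_+\,h''(a)\,da>0.$$
Thus $\delta^{\rm ad}_{\rm Lip}(4,0)\le(1/4-c_0/2)\varepsilon+O(\varepsilon^2)$. The Bernoulli pair with log-odds $\pm\varepsilon/2$ shows that $\delta^{\rm na}_{\rm BR}(1,0)\ge\tanh(\varepsilon/4)=\varepsilon/4-O(\varepsilon^3)$, which is larger for small $\varepsilon$. ∎

## 7 Optimal composition

### 7.1 The limit of small privacy parameters

The lower bound below is a privacy central limit theorem as in [8]. The upper bound uses Lindeberg's replacement method.

*Proof of Theorem 3.* Every likelihood ratio under consideration has the form $W=e^{\varepsilon g}/\mathbb Ee^{\varepsilon g}$ with $g\in[0,1]$. Hence, uniformly,
$$W-1=\varepsilon(g-\mathbb Eg)+O(\varepsilon^2).\tag{4}$$

The largest value of $\operatorname{Var}g$ is $1/4$ for BR pairs, attained by a fair bit. It is $1/12$ for linear pairs, by Lemma 5.1. For hinge pairs in the first order it is $v_{\rm Cvx}$, because direct integration gives $\operatorname{Var}H_r=(1-2re^{-r}-e^{-2r})/r^2$. Reversing the order changes the variance by $O(\varepsilon)$. Writing $v=v_{\mathcal C}$, Theorem 2 with $\varphi(w)=(w-1)^2$ gives $\operatorname{Var}W\le v\varepsilon^2+O(\varepsilon^3)$ throughout $\mathcal C$.

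*Lower bound.* Repeat a pair with $\operatorname{Var}g=v$ in every round. By (4), $\ln W$ has mean $-v\varepsilon^2/2+O(\varepsilon^3)$ and variance $v\varepsilon^2+O(\varepsilon^3)$. Also $|\ln W|\le\varepsilon$. The total loss $L=\sum_i\ln W_i$ therefore converges in law to $N(-tv/2,tv)$. The adversary's value is $1-\mathbb E\min\{e^L,e^{\varepsilon_g}\}$. The integrand is bounded and continuous, so the value converges to $\Delta(\sqrt{tv},\varepsilon_g)$.

*Upper bound.* Fix $\eta>0$. Choose a smooth convex $f$ with $V_0\le f\le V_0+\eta$ and with $f''$ compactly supported in $(0,\infty)$. Let
$$U(s,z)=\mathbb Ef\big(ze^{\sqrt sG-s/2}\big).$$
Then $\partial_sU=\frac12z^2\partial_z^2U\ge0$. For $j=2,3,4$, the function $z^j\partial_z^jU$ is bounded by $\sup_z|z^jf^{(j)}(z)|$, so $\partial_s^2U$ is bounded too. Taylor expansion, first in $z$ and then in $s$, gives
$$\mathbb EU(s,zW)=U(s,z)+\partial_sU(s,z)\operatorname{Var}W+O(\varepsilon^3)\le U(s+v\varepsilon^2,z)+O(\varepsilon^3).$$
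The errors are uniform in $s$, $z$ and the pair. Induction in Lemma 2.1 yields $V_k(1)\le U(kv\varepsilon^2,1)+O(k\varepsilon^3)$. The limit superior of $\delta^{\rm ad}_{\mathcal C}$ is thus at most $\Delta(\sqrt{tv},\varepsilon_g)+\eta$, and $\eta$ was arbitrary.

*Number of queries.* For $\varepsilon_g\ge0$, the function $\Delta(\cdot,\varepsilon_g)$ increases strictly and continuously from $0$ to $1$. Let $m$ solve $\Delta(m,\varepsilon_g)=\delta_g$. Monotonicity in $k$ gives $\varepsilon^2N^*_{\mathcal C}\to m^2/v_{\mathcal C}$, and the two ratios follow. ∎

### 7.2 Gap between adaptive and nonadaptive adversaries

*Proof of Theorem 5.* If $|\varepsilon_g|\ge k\varepsilon$, both quantities equal $(1-e^{\varepsilon_g})_+$. So assume $|\varepsilon_g|<k\varepsilon$. By Theorem 2, a nonadaptive adversary just selects parameters $r_1,\dots,r_k$.

We first show that the nonadaptive optimum is attained at finite parameters. As $r\to\pm\infty$, the bounded variable $W_r$ tends to $1$ in probability. Setting $W_{\pm\infty}=1$, the optimum is attained on $[-\infty,\infty]^k$.

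For finite parameters, the total loss has a positive density on the interval
$$\Big(-\sum_i\tau(r_i),\ k\varepsilon-\sum_i\tau(r_i)\Big).$$
This interval contains $\varepsilon_g$ for a suitable choice of parameters. By strict Jensen, the optimum then exceeds $(1-e^{\varepsilon_g})_+$. So at any maximizer the total loss is nonconstant, and $\varepsilon_g$ is interior to its support. Suppose some $r_i$ were infinite. With positive probability, the loss from the other rounds is close enough to $\varepsilon_g$ that an independent copy of $\ln W_0$ can move it to either side. Changing $r_i$ to $0$ would then strictly increase the value, again by Jensen. Hence all $r_i$ are finite.

Let $L$ be the loss from the first $k-1$ rounds of a maximizer, and let $d(r,s)=\mathbb E(W_r-e^s)_+$. By Lemma 2.1,
$$\delta^{\rm na}_{\rm Lip}(k,\varepsilon_g)=\mathbb E\big[e^Ld(r_k,\varepsilon_g-L)\big],\qquad \delta^{\rm ad}_{\rm Lip}(k,\varepsilon_g)\ge\mathbb E\big[e^L\sup_rd(r,\varepsilon_g-L)\big].$$
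The variable $\varepsilon_g-L$ has a density. It falls in $I=(-\tau(r_k),\varepsilon-\tau(r_k))$ with positive probability, because $\varepsilon_g$ is interior to the support of the total loss. If there were no gap, $\partial_rd(r_k,s)$ would vanish on a subset of $I$ of positive measure.

For $s\in I$ and $r$ near $r_k$, we have $d(r,s)=\int_c^1(\nu_{r+\varepsilon}-e^s\nu_r)\,dy$ with $c=(s+\tau(r))/\varepsilon$. The integrand vanishes at $c$, so
$$\partial_rd(r,s)=\int_c^1\Big[(y-\psi'(r+\varepsilon))\,\nu_{r+\varepsilon}(y)-e^s(y-\psi'(r))\,\nu_r(y)\Big]dy.$$
At $r=r_k$ this is real analytic in $s\in I$. As $s$ approaches the right end of $I$,
$$\frac{\partial_rd(r_k,s)}{1-c}\longrightarrow\big(\psi'(r_k)-\psi'(r_k+\varepsilon)\big)\,\nu_{r_k+\varepsilon}(1)<0.$$
The function is therefore not identically zero, and its zeros in $I$ are isolated. This contradiction proves that there is a gap. ∎

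## 8 Conclusion and future directions

The composition bounds of [7] can be improved for convex problems, but only by a constant factor in the number of queries. The linear score on an interval imposes a five-for-one barrier at every budget. For a fixed budget and small $\varepsilon$, the gain tends to $3$ for Lipschitz scores and to about $1.93$ for bounded convex losses.

Our example for the optimality of five has $k=1$. We do not know whether $5k$ in Theorem 1 can be replaced by $3k+o(k)$ uniformly in $\varepsilon$ and $\varepsilon_g$. We also leave open whether equal parameters $r_i$ are optimal for a nonadaptive adversary, as they are in [7]. Finally, Lemma 4.4 uses addition or removal of a record. Under replacement, the score difference is a difference of convex functions, and its worst case remains to be found.

## A Proof of Lemma 5.2

Differentiating the density gives $\partial p/\partial r=\operatorname{Cov}(Y,\mathbf 1_{Y>c})=p(1-p)\gamma$, where
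$$\gamma=\mathbb E[Y\mid Y>c]-\mathbb E[Y\mid Y\le c]\le1.$$
Put $z=\Phi^{-1}(p)$, $x=z^2/2$ and $h=-\ln(4p(1-p))\ge0$. Since $\sigma\Phi'(z)=e^{-x}/8$, we must show that
$$2\gamma\le J:=\frac{e^{-x}}{4p(1-p)}.$$
We prove that $2\gamma\le\min\{2,\,1+h/6\}\le J$.

**The truncated exponential side.** By reflection and continuity, we may assume $r>0$. Let $A=r(1-c)/2$ and $B=rc/2$. Direct integration gives
$$2\gamma-1=\frac{A\coth A-B\coth B}{A+B},\qquad p=\frac{e^B\sinh A}{\sinh(A+B)},\qquad 1-p=\frac{e^{-A}\sinh B}{\sinh(A+B)}.$$
The expansion $a\coth a=1+\sum_{n\ge1}2a^2/(a^2+\pi^2n^2)$ shows that $0\le(a\coth a)'\le2a/3$ for $a>0$. Hence $2\gamma-1\le(A-B)_+/3$.

Next, the inequality between arithmetic and geometric means gives
$$\sinh(A+B)=e^{-B}\sinh A+e^A\sinh B\ge2\sqrt{e^{A-B}\sinh A\sinh B}.$$
So $4p(1-p)\le e^{-2(A-B)}$, and $h\ge2(A-B)_+$. It follows that $2\gamma\le1+h/6$.

**The Gaussian side.** The number $4p(1-p)=1-(2p-1)^2$ is the probability that a standard Gaussian vector in the plane lies outside the square $[-|z|,|z|]^2$. In polar coordinates,
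$$4p(1-p)=\frac4\pi\int_0^{\pi/4}e^{-x/\cos^2\vartheta}\,d\vartheta=e^{-x}\Lambda(x),\qquad \Lambda(x)=\frac4\pi\int_0^1\frac{e^{-xs^2}}{1+s^2}\,ds.$$
Thus $J=1/\Lambda(x)$ is increasing in $x$ and equals $1$ at $x=0$.

Let $T$ have density proportional to $e^{-xs^2}/(1+s^2)$ on $[0,1]$. This density is nonincreasing, so $T$ is distributed as a product $UV$ of independent nonnegative variables with $U$ uniform on $[0,1]$. This yields the Gauss–Winckler inequality
$$\mathbb ET^4=\tfrac15\mathbb EV^4\ge\tfrac15(\mathbb EV^2)^2=\tfrac95(\mathbb ET^2)^2.$$
Equivalently, $\Lambda\Lambda''\ge\frac95(\Lambda')^2$. This says that $J^{4/5}=\Lambda^{-4/5}$ is concave in $x$.

At $x=9/2$ we have $|z|=3$. Since $\Phi(-3)<0.00135$ and $e^{-9/2}>0.0111$, we get $J>0.0111/0.0054>2$. By monotonicity, this settles all $x\ge9/2$.

For $0\le x\le9/2$, concavity and $2^{4/5}>1.72$ give $J^{4/5}\ge1+0.16x$. Bernoulli's inequality then gives $J\ge1+x/5$. Therefore
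$$h=x+\ln J\le5(J-1)+(J-1),$$
which is $1+h/6\le J$. ∎
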